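# Empirical likelihood beyond differentiability: Wilks's theorem as a waist inequality

Claude

*Autonomous unpublished manuscript*

We show in two settings that the $\chi^2$ calibration of empirical likelihood survives, as a lower bound on coverage, when differentiability is replaced by a centring condition. First, suppose that a functional converges under reweighting to an almost everywhere continuous function of a Gaussian sequence. If this limit is non-degenerate and is odd under a reflection or, in dimension one, has median zero, then the convex hull of the usual region has at least its nominal asymptotic level. This covers cube-root M-estimators such as maximum score, without tuning. Second, we extend any bounded vector statistic of independent observations to weighted samples by weighted half-sampling. If no single observation is influential, its empirical likelihood region obeys the Gaussian isoperimetric inequality and Gromov's waist inequality, up to vanishing errors. Under a centring condition, and with any fixed positive tolerance in the constraint, this gives valid regions from estimators having no influence function, known rate or limit law.

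Keywords: cube-root asymptotics; empirical likelihood; invariance principle; isoperimetry; semiparametric models; waist inequality

## 1. Introduction

Empirical likelihood (Owen 1988, 1990) turns an estimator into a confidence region by reweighting the data and referring the cost of the reweighting to a $\chi^2$ table. Bertail (2006) described the region as the image, under the functional of interest, of a Kullback ball around the empirical measure. He obtained its validity for Hadamard differentiable functionals, and suggested that no weaker differentiability would support the linearization. For semiparametric models he pointed out two further obstacles. An estimator need not be defined on weighted samples, and working with an estimated influence function can destroy the automatic character of the method.

Later work has mostly kept the linearization or changed the calibration. Duchi *et al.* (2021) and He and Lam (2021) give first- and higher-order theories for smooth functionals. Hjort *et al.* (2009) treat general plug-in estimating equations. Matsushita and Otsu (2021) correct jackknife empirical likelihood for statistics with a non-negligible quadratic term. The closest result is that of Namkoong (2026). For directionally differentiable real functions of a finite-dimensional mean, he identifies the limit as a squared Gaussian distance to a cone and estimates its quantiles by a modified bootstrap. We show that, for suitably centred problems, the $\chi^2$ table can be kept, because linear statistics are the least favourable case.

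Section 2 concerns the ordinary region, or its convex hull. We prove its validity for functionals with a non-degenerate, suitably centred Gaussian limit, which may be far from linear. This includes the cube-root M-estimators of Kim and Pollard (1990) when their limit process is symmetric and its maximizer charges no hyperplane. The bootstrap is inconsistent in such problems (Abrevaya and Huang 2005). The usual remedies need a subsample size (Bertail *et al.* 1999; Delgado *et al.* 2001) or an estimate of curvature (Cattaneo *et al.* 2020). The idea that median unbiasedness can replace knowledge of the limit law underlies the method of Kuchibhotla *et al.* (2024), which splits the data into batches and loses efficiency in regular problems. The region studied here involves neither tuning nor splitting, and it shrinks at the rate of the M-estimator.

Section 3 contains the main result. We extend an arbitrary statistic to weighted samples and compare its empirical likelihood with a Gaussian shift model. The assumptions are independence, boundedness (obtained by taking signs) and small influences. Under them, a $q$-dimensional region calibrated by $\chi^2(q)$ always comes close to some fixed point with nearly the nominal probability or more. A centring condition identifies this point. For asymptotically linear estimators the construction returns the usual ellipsoid, up to a chosen tolerance, without computing an influence function.

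Examples are given in Section 4, and the longer proofs in Section 5. Algorithms are not discussed.

## 2. Empirical likelihood for non-differentiable functionals

### 2.1. The region and two Gaussian inequalities

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$. For a probability measure $Q=\sum p_i\delta_{X_i}$ put $u_i=np_i-1$, and let
$$B_n(r)=\Big\{Q:\ -2\sum_{i=1}^n\log(1+u_i)\le r^2\Big\}.$$
We write $|\cdot|$ for the Euclidean norm. Since $\sum u_i=0$ and $x-\log(1+x)=\int_0^x t(1+t)^{-1}\,dt$,
$$\sum_i\frac{u_i^2}{1+|u_i|}\le-2\sum_i\log(1+u_i)\le\frac{|u|^2}{1-|u|_\infty},\tag{1}$$
the upper bound holding when $|u|_\infty<1$. In particular, $|u|\le r+r^2$ on $B_n(r)$.

For an $\mathbb R^q$-valued functional $T$, define
$$C_n(r)=\operatorname{conv}\{T(Q):Q\in B_n(r)\}.$$
If $q=1$ and $T$ is continuous in the weights, taking the hull changes nothing. The law, the functional and the target $\theta_0$ may depend on $n$. Inner or outer probabilities are understood where measurability is in doubt.

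Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, $N\le\infty$, and let $A^r=A+\{h:|h|\le r\}$. A *reflection* $J$ changes the signs of some of the coordinates. We use two known theorems.

**(I)** (Borell 1975; Sudakov and Tsirelson 1974.) For Borel $A$, we have $\gamma(A^r)\ge\Phi(\Phi^{-1}(\gamma(A))+r)$.

**(W)** (Gromov 2003.) If $q\le N<\infty$ and $f:\mathbb R^N\to\mathbb R^q$ is continuous, there is a point $y$ such that
$$\gamma\big((f^{-1}(y))^r\big)\ge\Pr(\chi^2(q)\le r^2)\quad\text{for all }r>0.$$
If $f$ is odd, one may take $y=0$ (Akopyan and Karasev 2020, Theorem 4.2).

Adding dummy coordinates removes the restriction $q\le N$. One may also take $y=0$ when $f\circ J=-f$ for a reflection $J$: condition on the coordinates that $J$ leaves fixed.

### 2.2. Asymptotic validity for functionals with a Gaussian limit

Let $Z$ have law $\gamma$ on $\mathbb R^\infty$, and let $\mathbb D$ be the set of finitely supported rational sequences.

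**Definition 2.1.** *$T$ has Gaussian limit $\psi:\mathbb R^\infty\to\mathbb R^q$ at $\theta_0$ if $\psi$ is Borel and there are invertible matrices $A_n$ and reweightings $Q_n^h$, $h\in\mathbb D$, such that:*

(a) *$\Pr(Q_n^h\in B_n(r))\to1$ whenever $|h|<r$;*

(b) *$A_n(T(Q_n^h)-\theta_0)\to\psi(Z+h)$ in law, jointly for finitely many $h$;*

(c) *there is a Borel set $\Omega$ with $\gamma(\Omega)=1$ such that $\psi(x_j)\to\psi(x)$ whenever $x_j,x\in\Omega$ and $|x_j-x|\to0$.*

In applications the $Q_n^h$ are empirical versions of the least favourable models $(1+\lambda'g)P$ used by Bertail (2006). Differentiability corresponds to a linear $\psi$.

**Theorem 2.1.** *Let $T$ have Gaussian limit $\psi$ at $\theta_0$, with $\gamma(v'\psi=0)=0$ for every $v\ne0$. Assume either*

(i) *$q=1$ and $\gamma(\psi>0)=1/2$, or*

(ii) *$\psi\circ J=-\psi$ almost everywhere, for some reflection $J$.*

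*Then, for every $r>0$,*
$$\liminf_{n\to\infty}\Pr(\theta_0\in C_n(r))\ge\Pr(\chi^2(q)\le r^2).\tag{2}$$

**Proof.** Lemma 5.1 shows that $0$ is interior to $\operatorname{conv}\{\psi(Z+h):h\in\mathbb D,\ |h|<r\}$ with probability at least $\Pr(\chi^2(q)\le r^2)$. An interior point of a hull is interior to the hull of a finite subset. Given $\varepsilon>0$, we can therefore find $\eta>0$ and $h_1,\dots,h_k$ of norm less than $r$ such that the interior of $\operatorname{conv}\{\psi(Z+h_j):j\le k\}$ contains $\{|x|\le\eta\}$ with probability at least $\Pr(\chi^2(q)\le r^2)-\varepsilon$. This is an open condition on the $k$ points. By (a), (b) and the portmanteau theorem,
$$\liminf_n\Pr\big(A_n(C_n(r)-\theta_0)\supset\{|x|\le\eta\}\big)\ge\Pr(\chi^2(q)\le r^2)-\varepsilon.\tag{3}$$
This implies (2). □

*Remark 2.1.* The bound is attained by the mean (Owen 1990). Some centring is needed, as the maximum of several tied means shows (Namkoong 2026). For $q=1$ and $\gamma(\psi>0)=\Phi(a)$, the same proof gives the bound $\Phi(r+a)+\Phi(r-a)-1$, so a small median bias has only a second-order effect.

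We now apply the theorem to M-estimation. Let $T(Q)$ be any maximizer, assumed to exist, of $Qm_\theta$ over $\theta\in\Theta\subset\mathbb R^d$. For positive numbers $a_n,c_n$ put
$$m_{n,s}=c_n(m_{\theta_0+a_ns}-m_{\theta_0}),\qquad s\in S_n=(\Theta-\theta_0)/a_n.$$
Suppose that $S_n$ eventually contains every ball. The constants below do not depend on $n$ or $M$.

$M_1$. For $M\ge1$, the class $\{m_{n,s}:|s|\le M\}$ is image admissible Suslin. It has an envelope $H=H_{n,M}$ with $PH^2\le CM^{2\kappa}$ and $PH^2\mathbb I\{H>\varepsilon\sqrt n\}\to0$ for all $\varepsilon>0$. For finitely supported $Q$ and $\varepsilon<1$, it can be covered by $(C/\varepsilon)^V$ balls of radius $\varepsilon\|H\|_{2,Q}$ in $L^2(Q)$.

$M_2$. For some $c>0$ and $\beta>\kappa>0$, we have $\sqrt nPm_{n,s}\le-c|s|^\beta$ when $|s|\ge1$.

$M_3$. Locally uniformly, $\sqrt nPm_{n,s}\to-\mu(s)$ and $Pm_{n,s}m_{n,t}\to\Gamma(s,t)$. The limits are continuous, and $\Gamma(s,s)+\Gamma(t,t)>2\Gamma(s,t)$ for $s\ne t$.

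These are the standard conditions under which $(T(P_n)-\theta_0)/a_n$ converges in law to the maximizer $\hat s$ of $\mathbb G-\mu$, where $\mathbb G$ is centred Gaussian with covariance $\Gamma$. We add the following condition.

$M_4$. We have $\mu(-s)=\mu(s)$, $\Gamma(-s,-t)=\Gamma(s,t)$, and $\Pr(v'\hat s=0)=0$ for every $v\neq0$.

**Theorem 2.2.** *Under $M_1$–$M_4$, for every $r>0$ and every $q\times d$ matrix $L$ of rank $q$,*
$$\liminf_n\Pr\big(L\theta_0\in\operatorname{conv}\{LT(Q):Q\in B_n(r)\}\big)\ge\Pr(\chi^2(q)\le r^2).$$
*Moreover, $\sup_{Q\in B_n(r)}|T(Q)-\theta_0|=O_P(a_n)$.*

*Remark 2.2.* None of $a_n$, $\mu$ and $\Gamma$ enters the region. The number of degrees of freedom is the dimension of the parameter of interest, although $\mathbb G$ is usually infinite-dimensional.

## 3. Empirical likelihood for general semiparametric estimators

### 3.1. Extending an estimator to weighted samples

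An estimator with an infinite-dimensional nuisance parameter is often just an algorithm that can be run on any subset of the data. We use only this. From now on the $X_i$ are independent, but need not be identically distributed.

Let $\varphi=(\varphi_S)$ be indexed by the subsets $S$ of $\{1,\dots,n\}$, where $\varphi_S\in[-1,1]^q$ is a measurable function of $(X_i)_{i\in S}$. Given the data and weights $p_i\le2/n$, draw $S$ by including each $i$ independently with probability $np_i/2=(1+u_i)/2$. Write $\Pr_u$ and $\mathrm E_u$ for this draw. The extension of $\varphi$ is
$$F(u)=\mathrm E_u\varphi_S=\sum_S\varphi_S\prod_{i\in S}\frac{1+u_i}2\prod_{i\notin S}\frac{1-u_i}2.\tag{4}$$
At $u=0$, this is an average over the random half-samples of Hartigan (1969), that is, a subagged statistic (Bühlmann and Yu 2002). The empirical likelihood region is $\mathcal R(r)=F(U_n(r))$, where
$$U_n(r)=\Big\{u\in(-1,1]^n:\ \sum u_i=0,\ -2\sum\log(1+u_i)\le r^2\Big\}.$$

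We measure the largest influence of one observation by
$$\tau(\varphi)=\mathrm E\max_{i\le n}\mathrm E_0|\varphi_{S\cup\{i\}}-\varphi_{S\setminus\{i\}}|^2.$$
A *symmetry* is a map $\iota X=(\iota_1X_1,\dots,\iota_nX_n)$ in which each $\iota_i$ is a measurable involution preserving the law of $X_i$. We call $\varphi$ *odd* if, for some symmetry, $\varphi_S(\iota X)=-\varphi_S(X)$ almost surely for all $S$.

### 3.2. Comparison with a Gaussian model

**Theorem 3.1.** *For every $q$ and $\varepsilon>0$ there is $\tau_0=\tau_0(q,\varepsilon)>0$ with the following property. If $\tau(\varphi)+1/n\le\tau_0$, there are $N<\infty$ and a continuous $f:\mathbb R^N\to[-1,1]^q$ such that, for all closed $A\subset[-1,1]^q$ and all $0\le r\le1/\varepsilon$,*
$$\gamma(f\in A^\varepsilon)\ge\Pr(F(0)\in A)-\varepsilon,\tag{5}$$
$$\Pr\big(\mathcal R(r+\varepsilon)\cap A^\varepsilon\ne\emptyset\big)\ge\gamma\big((f^{-1}(A))^r\big)-\varepsilon.\tag{6}$$
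*If $\varphi$ is odd, $f$ can be chosen so that $f\circ J=-f$ for a reflection $J$.*

Thus $F(0)$ has nearly the law of $f(Z)$, and reweighting at cost $r^2$ can do at least as much as shifting $Z$ by a vector of length $r$.

**Theorem 3.2.** *For every $q$ and $\varepsilon>0$ there is $\tau_1=\tau_1(q,\varepsilon)>0$ such that the following hold when $\tau(\varphi)+1/n\le\tau_1$.*

(i) *For all closed $A\subset[-1,1]^q$ and $0\le r\le1/\varepsilon$,*
$$\Pr\big(\mathcal R(r)\cap A^\varepsilon\ne\emptyset\big)\ge\Phi\big(\Phi^{-1}(\Pr(F(0)\in A))+r\big)-\varepsilon.$$

(ii) *There is a non-random point $y$ such that, for $0\le r\le1/\varepsilon$,*
$$\Pr\big(y\in\mathcal R(r)^\varepsilon\big)\ge\Pr(\chi^2(q)\le r^2)-\varepsilon.$$

(iii) *If $\varphi$ is odd,* (ii) *holds with $y=0$.*

**Proof.** Apply Theorem 3.1 with a much smaller $\varepsilon'$ and radius $r-\varepsilon'$. For (i), combine (5), inequality (I) for the set $f^{-1}(A^{\varepsilon'})$, and (6) for $A^{\varepsilon'}\cap[-1,1]^q$. For (ii) and (iii), combine (W) with (6) for $A=\{y\}$. The errors are absorbed by the uniform continuity of $\Phi(\Phi^{-1}(t)+r)$ and $\Pr(\chi^2(q)\le r^2)$ for $t\in[0,1]$ and $r\in[0,1/\varepsilon]$. The case $r<\varepsilon'$ follows from the same continuity and from $F(0)\in\mathcal R(r)$. □

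*Remark 3.1.* The thresholds do not depend on $n$, the sample spaces, the laws or the statistic. We make no attempt to obtain useful numerical values for them.

*Remark 3.2.* The invariance principle of Mossel *et al.* (2010) compares smooth functions of finitely many polynomials. It does not apply directly to a likelihood profiled over $n$ weights. The link is Lemma 5.2, a Laplace principle whose error is free of the dimension. It recovers the profile from the law of $F$ at small random weights.

### 3.3. Asymptotic validity and size of the region

Let $t_S\in\mathbb R^q$ be an estimator computed from $(X_i)_{i\in S}$. Let $F_\theta$ be the extension (4) of $\varphi_S=\operatorname{sgn}(t_S-\theta)$, the sign being taken coordinatewise. Fix $\delta\in(0,1)$ and put
$$\tilde C_n(r)=\{\theta:\ |F_\theta(u)|_\infty\le\delta\text{ for some }u\in U_n(r)\}.$$
Up to the tolerance $\delta$ and to ties, this is the image of the Kullback ball under the coordinatewise median of the weighted half-sample estimates. Below, unconditional statements about $t_S$ refer to the data together with a draw of $S$ from $\Pr_0$.

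$H_1$. $\tau(\varphi)\to0$ for $\varphi_S=\operatorname{sgn}(t_S-\theta_0)$.

The centring condition takes one of two forms.

$H_2$. $q=1$ and, for every $\eta>0$, both $\Pr(F_{\theta_0}(0)\ge-\eta)$ and $\Pr(F_{\theta_0}(0)\le\eta)$ have lower limit at least $1/2$.

$H_2'$. For some sequence of symmetries, $\Pr\big(t_S(\iota X)-\theta_0=\theta_0-t_S(X)\big)\to1$.

**Theorem 3.3.** *Fix $r>0$.*

(i) *Under $H_1$ and either $H_2$ or $H_2'$,*
$$\liminf_n\Pr(\theta_0\in\tilde C_n(r))\ge\Pr(\chi^2(q)\le r^2).$$

(ii) *If $t_{S,j}-\theta_{0,j}=O_P(a_n)$ for a coordinate $j$, then $\sup_{\theta\in\tilde C_n(r)}|\theta_j-\theta_{0,j}|=O_P(a_n)$.*

(iii) *Let the data be i.i.d. with a fixed law. Let $t_S$ be the value on $S$ of an asymptotically linear estimator, whose influence function $\ell$ has mean zero and non-singular covariance $\Sigma$. Put $z=\Phi^{-1}((1+\delta)/2)$. Then $\sqrt n(\tilde C_n(r)-\theta_0-P_n\ell)$ converges in probability, in the Hausdorff metric, to*
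$$\{x:x'\Sigma^{-1}x\le r^2\}+\prod_{j=1}^q\big[-z\Sigma_{jj}^{1/2},\,z\Sigma_{jj}^{1/2}\big].$$

*Remark 3.3.* Validity holds for every fixed $\delta$. With $\delta=0.01$, a 95% interval in case (iii) is asymptotically less than 0.7% longer than the Wald interval.

*Remark 3.4.* A sufficient condition for $H_1$ is that, for every $j$,
$$\Pr\Big(|t_{S,j}-\theta_{0,j}|\le\max_i|t_{S,j}-t_{S\setminus\{i\},j}|\Big)\to0.\tag{7}$$
Indeed, $\tau(\varphi)$ is at most eight times the sum of these probabilities. A sufficient condition for $H_2$ is that $\mathrm E\prod_{a\le k}\operatorname{sgn}(t_{S_a}-\theta_0)\to0$ for every odd $k$, where the $S_a$ are independent half-samples. These expectations are the odd moments of $F_{\theta_0}(0)$, so all its limit laws are then symmetric.

*Remark 3.5.* $H_1$ cannot be dropped. Take uniform observations on $[0,1]$, $t_S=\max_{i\in S}X_i$, $t_\emptyset=0$ and $\theta_0=2^{-1/n}$. With probability $1/2$ no observation exceeds $\theta_0$, and then $F_{\theta_0}\equiv-1$. Otherwise $F_{\theta_0}(0)\ge0$. So $H_2$ holds, but the coverage is at most $1/2$ for every $r$.

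## 4. Examples

**Example 1** *Maximum score.* Consider the binary choice model of Manski (1975), with $m_\theta=(2Y-1)\mathbb I\{W+X'\theta\ge0\}$. Let $\Theta$ be bounded with $\theta_0$ in its interior, and let $X$ be bounded with $\mathrm EXX'$ non-singular. Put $V=W+X'\theta_0$. Suppose that the conditional density $p(v|x)$ is bounded, uniformly continuous, and bounded away from zero near $v=0$. Suppose also that $\eta(v,x)=\mathrm E(2Y-1|V=v,X=x)$ has the sign of $v$, and that $\eta(v,x)/v\to b(x)$ uniformly as $v\to0$, with $b$ bounded and bounded away from zero.

Take $a_n=n^{-1/3}$ and $c_n=n^{1/6}$. The classes are Vapnik–Chervonenkis classes with envelopes $n^{1/6}\mathbb I\{|V|\le CMa_n\}$. Conditions $M_1$–$M_3$ hold with $\kappa=1/2$, $\beta=2$ and
$$\mu(s)=\tfrac12\mathrm E\,b(X)p(0|X)(X's)^2,$$
$$\Gamma(s,t)=\mathrm E\,p(0|X)\min(|X's|,|X't|)\,\mathbb I\{(X's)(X't)>0\}.$$
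Both are even. Cattaneo *et al.* (2025, Theorem 1 and Section 4.3.2) prove that the coordinates of $\hat s$ have no atoms for $\mu$ and $\Gamma$ of this form. The form is preserved by linear changes of coordinates, so $M_4$ holds.

Hence the range of any one coefficient over $B_n(1.96)$ spans an interval of asymptotic level at least 95% and length $O_P(n^{-1/3})$.

**Example 2** *Monotone regression with unknown flatness.* Let $X$ have a positive continuous density on $[0,1]$, let $Y$ be bounded, and let $g(x)=\mathrm E(Y|X=x)$ be non-decreasing. This includes current status data. The target is $\theta_0=g(x_0)$ at an interior point where $\operatorname{var}(Y|X=x)$ is continuous and positive. Suppose that
$$g(x)-\theta_0\sim b\operatorname{sgn}(x-x_0)|x-x_0|^k$$
for unknown $b,k>0$. Let $T(Q)$ be the weighted isotonic least squares fit at $x_0$, with any monotone interpolation.

Let $\hat x(Q)$ maximize $Q(\theta_0-Y)\mathbb I\{X\le x\}$. This auxiliary problem satisfies $M_1$–$M_4$ with $a_n=n^{-1/(2k+1)}$, $c_n=a_n^{-1/2}$, $\kappa=1/2$ and $\beta=k+1$. Here $\mathbb G$ is a multiple of two-sided Brownian motion and $\mu$ is a multiple of $|s|^{k+1}$.

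By the switching relation, the fit is at most $\theta_0$ at design points $X_i\le\hat x(Q)$, and at least $\theta_0$ at the others. On the event in (3), the ball contains $Q,Q'$ with $\hat x(Q)\ge x_0+\eta a_n$ and $\hat x(Q')\le x_0-\eta a_n$. With probability tending to one there are design points within $\eta a_n$ on each side of $x_0$, so that $T(Q)\le\theta_0\le T(Q')$. Thus (2) holds with the same cutoff for every $k$. In comparison, the likelihood ratio limit of Banerjee and Wellner (2001) is derived for $k=1$.

**Example 3** *Regression with many nuisance parameters.* Let $Y=X'\beta+e$, with $e$ symmetric given $X$ and possibly heteroscedastic. Let $\theta_0$ consist of the first $q$ coordinates of $\beta$. The map $(X,Y)\mapsto(X,2X'\beta-Y)$ is a symmetry. So $H_2'$ holds for any estimator that is regression and sign equivariant on half-samples with probability tending to one, and only $H_1$ has to be checked.

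As an illustration, take least squares with $X\sim N(0,I_k)$, $\limsup k/n<1/2$, $e$ bounded and $\operatorname{var}(e|X)$ bounded away from zero. The usual sandwich variance can fail when $k$ is proportional to $n$ (Cattaneo *et al.* 2018). For $i\in S$,
$$\hat\beta_S-\hat\beta_{S\setminus\{i\}}=V_i^{-1}X_i\hat e_i,\qquad V_i=\sum_{l\in S\setminus\{i\}}X_lX_l',$$
where $\hat e_i$ is the residual from the fit on $S$.

The Gaussian bound on the smallest singular value gives $\max_i\|V_i^{-1}\|=O_P(1/n)$. Since $X_i$ is independent of $V_i$, we get $\max_i|(V_i^{-1}X_i)_j|=O_P(\sqrt{\log n}/n)$. Hoeffding's inequality gives $\max_i|\hat e_i|=O_P(\sqrt{\log n})$. The maximum in (7) is therefore $O_P(\log n/n)$.

Given the design and $S$, the error $t_{S,j}-\theta_{0,j}$ is a sum of independent terms that are uniformly $O_P(\sqrt{\log n}/n)$, with variance at least $c/\sum_iX_{ij}^2$. The Berry–Esseen theorem gives (7), and Theorem 3.3(i) applies.

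## 5. Technical details

### 5.1. A waist inequality for almost everywhere continuous maps

**Lemma 5.1.** *Let $\psi$ satisfy Definition* 2.1(c) *and the conditions of Theorem* 2.1. *With probability at least $\Pr(\chi^2(q)\le r^2)$, the origin is interior to $\operatorname{conv}\{\psi(Z+h):h\in\mathbb D,\ |h|<r\}$.*

**Proof.** Translations by $\mathbb D$ preserve null sets, so we may assume that $\Omega+\mathbb D=\Omega$. By (c),
$$\psi(y)\in\operatorname{cl}\{\psi(x+h):h\in\mathbb D,\ |h|<\rho\}\quad\text{if }x,y\in\Omega,\ |x-y|<\rho.\tag{8}$$

In case (i), apply (I) to $\Omega\cap\{\psi>0\}$ and to $\Omega\cap\{\psi<0\}$, with radii increasing to $r$. By (8), each sign occurs among the $\psi(Z+h)$ with probability at least $\Phi(r)$. Both occur with probability at least $2\Phi(r)-1$.

In case (ii), we may also assume that $J\Omega=\Omega$ and that $\psi\circ J=-\psi$ on $\Omega$.

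*Step 1: $\psi$ spans $\mathbb R^q$ locally.* Let $L_\varepsilon(x)$ be the span of $\{\psi(x+h):h\in\mathbb D,\ |h|<\varepsilon\}$. Let $k$ be the least integer such that $\gamma(\dim L_\varepsilon=k)>0$ for some $\varepsilon>0$, and fix such an $\varepsilon$. By minimality,
$$E=\{x\in\Omega:\dim L_\varepsilon(x)=\dim L_{\varepsilon/2}(x)=k\}$$
has positive measure. If $x,y\in E$ and $|x-y|<\varepsilon/2$, then (8) gives $L_\varepsilon(y)=L_{\varepsilon/2}(y)\subset L_\varepsilon(x)$. Hence $L_\varepsilon(x)=L_\varepsilon(y)$.

Suppose that $k<q$. Since $\psi(x)\in L_\varepsilon(x)$ and $\psi$ charges no proper subspace, the law of $L_\varepsilon$ on $E$ has no atoms. For every $m$ we can therefore split $E$, according to the value of $L_\varepsilon$, into $m$ sets of equal measure at mutual distance at least $\varepsilon/2$. Their $\varepsilon/5$-enlargements are disjoint, so (I) gives
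$$m\,\Phi\big(\Phi^{-1}(\gamma(E)/m)+\varepsilon/5\big)\le1.$$
The left-hand side tends to infinity with $m$, a contradiction. So $k=q$. Shrinking $\Omega$ while keeping its invariances, we may assume that $L_\varepsilon(x)=\mathbb R^q$ for all $x\in\Omega$ and $\varepsilon>0$.

*Step 2: separating directions.* Let $\mathcal B$ be the Borel set of pairs $(x,v)$ with $x\in\Omega$, $|v|=1$, and $v'\psi(x+h)\ge0$ for all $h\in\mathbb D$ with $|h|<r$. Its projection $B$ on the first factor is the event whose measure must be bounded.

By measurable selection and inner regularity, there are compact sets $\mathcal K\subset\mathcal B$ whose projections $B_{\mathcal K}$ have measure arbitrarily close to $\gamma(B)$. Since $\mathcal B$ is invariant under $(x,v)\mapsto(Jx,-v)$, we may take $\mathcal K$ invariant as well.

Fix $\rho<r$. Call $(x_j,v_j)\in\mathcal K$, $0\le j\le q$, *balanced* if $\sum c_jv_j=0$ for some convex weights $c_j$. We claim that the points $x_j$ of a balanced family never lie in a common closed ball of radius $\rho$.

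Otherwise, move the centre slightly to a point $y\in x_0+\mathbb D\subset\Omega$. By (8), $v_j'\psi(y+h)\ge0$ for all $j$ and all small $h\in\mathbb D$. The weighted sum of these quantities is zero. So $v_j'\psi(y+h)=0$ for all small $h$ whenever $c_j>0$, which contradicts Step 1.

Let $\pi_N$ denote projection on the first $N$ coordinates. For some finite $N$, the claim also holds for the points $\pi_Nx_j$. If it did not, we could take a counterexample for each $N$ and pass to a subsequence along which the pairs, the weights and every coordinate of the centres converge. By Fatou's lemma, the limit would contradict the claim.

*Step 3: a continuous odd map.* Let $\nu$ be an invariant probability measure with support $\mathcal K$. For $y\in\mathbb R^N$ put
$$f(y)=\int v\,(\rho-|\pi_Nx-y|)_+\,\nu(dx,dv).$$
This map is continuous and satisfies $f\circ J=-f$.

If $y$ is at distance less than $\rho$ from $\pi_NB_{\mathcal K}$, then $f(y)$ is a positive multiple of a point in the convex hull of the compact set $\{v:(x,v)\in\mathcal K,\ |\pi_Nx-y|\le\rho\}$. By Carathéodory's theorem and Step 2, this hull does not contain zero.

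Thus $\pi_NB_{\mathcal K}$ is at distance at least $\rho$ from $f^{-1}(0)$, and (W) gives $\gamma(B_{\mathcal K})\le\Pr(\chi^2(q)\ge\rho^2)$. Let $\rho\uparrow r$ and take the supremum over $\mathcal K$. □

### 5.2. Proof of Theorem 2.2

We write VW for van der Vaart and Wellner (1996).

*Rate.* For $Q\in B_n(r)$, the Cauchy–Schwarz inequality gives $\sqrt n|(Q-P_n)g|\le(r+r^2)(P_ng^2)^{1/2}$. Together with $M_1$ and the maximal inequality of VW (Theorem 2.14.1), this yields
$$\mathrm E\sup_{Q\in B_n(r)}\sup_{|s|\le M}\sqrt n|(Q-P)m_{n,s}|\le C_rM^\kappa.\tag{9}$$
A maximizer $s$ has $Qm_{n,s}\ge0$. By $M_2$ and (9), the probability that some $Q\in B_n(r)$ has a maximizer in $2^j<|s|\le2^{j+1}$ is at most $C2^{j(\kappa-\beta)}$. Summing over large $j$ proves the rate.

*The limit.* By VW (Theorem 2.11.22), $\sqrt nP_nm_{n,\cdot}$ converges in law, uniformly on compact sets, to the continuous process $\mathbb G-\mu$.

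The functions $\Gamma(\cdot,t)\pm\Gamma(\cdot,-t)$, with $t$ rational, span a dense subspace of the reproducing kernel space of $\mathbb G$. By $M_4$ they are even and odd respectively, and the two families are orthogonal. Orthonormalizing each family gives a basis $(e_a)$. We pad it with zeros if it is finite.

Put $\mathbb G_x=\sum_ax_ae_a$. This series converges locally uniformly for almost every $x$, and $\mathbb G_Z$ has the law of $\mathbb G$ (Bogachev 1998, Theorem 3.5.1). If $J$ changes the signs attached to the odd $e_a$, then $\mathbb G_{Jx}(s)=\mathbb G_x(-s)$.

From (9) we get $\mathrm E\sup_{|s|\le M}|\mathbb G(s)|\le CM^\kappa$, and hence $\mathbb G(s)=o(|s|^\beta)$ almost surely. Also $\mu(s)\ge c|s|^\beta$ for $|s|\ge1$. So $\mathbb G_x-\mu$ has a maximizer $\hat s(x)$, almost surely unique by Kim and Pollard (1990, Lemma 2.6). Let $\Omega$ be a Borel set of measure one on which these properties hold. For $x,y\in\Omega$,
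$$|\mathbb G_x(s)-\mathbb G_y(s)|\le|x-y|\,\Gamma(s,s)^{1/2}\le C|x-y|(1+|s|)^\kappa.$$
It follows that $\psi=L\hat s$ satisfies (c). It satisfies $\psi\circ J=-\psi$, and it is non-degenerate by $M_4$.

*The reweightings.* For $h\in\mathbb D$, write $e_h=\sum h_ae_a$ as a finite sum $\sum b_j\Gamma(\cdot,t_j)$. Put $g_n=\sum b_jm_{n,t_j}$ and define $Q_n^h$ by
$$u_i=n^{-1/2}(g_n(X_i)-P_ng_n).$$
By $M_1$, $|u|_\infty\to0$ in probability. Set $Q_n^h=P_n$ when $|u|_\infty\ge1$.

For $M\ge\max(1,\max_j|t_j|)$, the class $\{g_nm_{n,s}:|s|\le M\}$ has envelope $CH^2$ and polynomial covering numbers. On $\{H\le\varepsilon\sqrt n\}$, the maximal inequality bounds the expected uniform deviation of $P_n$ from $P$ by
$$Cn^{-1/2}\big(PH^4\mathbb I\{H\le\varepsilon\sqrt n\}\big)^{1/2}\le C'\varepsilon.$$
The complement contributes $o(1)$. Hence $P_ng_nm_{n,s}\to e_h(s)$ in probability, locally uniformly, and $|u|^2\to\|e_h\|^2\le|h|^2$ in probability. By (1), condition (a) holds. Moreover, locally uniformly,
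$$\sqrt nQ_n^hm_{n,s}=\sqrt nP_nm_{n,s}+e_h(s)+o_P(1).$$

For finitely many $h$, these processes converge jointly to $\mathbb G_{Z+h}-\mu$. Their maximizers are tight by the first part of the proof, and those of the limits are unique. The argmax theorem (VW, Theorem 3.2.2), applied to their sum as a function of separate arguments, gives (b). Theorem 2.1 completes the proof. □

### 5.3. Proof of Theorem 3.1

For a vector-valued multilinear polynomial $g(w)=\sum_Ag_A\prod_{i\in A}w_i$, put
$$\|g\|_t^2=\sum_At^{|A|}|g_A|^2=\mathrm E|g(\sqrt t\,\xi)|^2,$$
where $\xi$ is a standard Gaussian vector. The Cauchy–Schwarz inequality gives
$$|g(w)|\le\|g\|_t\exp(|w|^2/(2t)).\tag{10}$$

Let $k$ take values in $[0,b]$ and have Lipschitz constant at most $b$. Define
$$\Lambda(g)=\min_w\{\tfrac12|w|^2+k(g(w))\},\qquad \Lambda_s(g)=-s\log\mathrm E\exp\{-k(g(\sqrt s\,\xi))/s\}.$$
Every minimizer has $|w|^2\le2b$. Thus
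$$|\Lambda(g)-\Lambda(g')|\le b\sup_{|w|^2\le2b}|g(w)-g'(w)|\le be^{b/t}\|g-g'\|_t.\tag{11}$$

The next lemma is in the spirit of the nonlinear large deviation bounds of Chatterjee and Dembo (2016) and Eldan (2018). Here multilinearity takes the place of their complexity conditions.

**Lemma 5.2.** *For $0<s\le1/8$ and any number of variables,*
$$|\Lambda_s(g)-\Lambda(g)|\le be^{8b}\sqrt{8s}\,\|g\|_{1/4}.$$

**Proof.** Put $g_\xi=g(\cdot+\sqrt s\,\xi)$. By multilinearity, $\mathrm Eg_\xi=g$. Since $\|g\|_t^2$ is convex in $t$,
$$\mathrm E\|g_\xi-g\|_{1/8}^2=\|g\|_{1/8+s}^2-\|g\|_{1/8}^2\le8s\|g\|_{1/4}^2.\tag{12}$$
The Gibbs variational formula reads
$$\Lambda_s(g)=\min_\nu\Big\{s\int\log\frac{d\nu}{d\gamma}\,d\nu+\int k(g(\sqrt s\,y))\,\nu(dy)\Big\}.$$
Take $\nu=N(w/\sqrt s,I)$, where $w$ attains $\Lambda(g)$. This gives $\Lambda_s(g)\le|w|^2/2+\mathrm Ek(g_\xi(w))$.

Conversely, let $\nu$ attain the minimum. By the transportation inequality of Talagrand (1996), there is a coupling of $Y\sim\nu$ and $\xi\sim\gamma$ with $\mathrm E|Y-\xi|^2\le2\int\log(d\nu/d\gamma)\,d\nu$. With $W=\sqrt s(Y-\xi)$,
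$$\Lambda_s(g)\ge\mathrm E\{\tfrac12|W|^2+k(g_\xi(W))\}\ge\mathrm E\Lambda(g_\xi).$$
By (10)–(12), both bounds are within the stated error of $\Lambda(g)$. □

The following is the vector form of the invariance principle of Mossel *et al.* (2010), with their proof.

**Lemma 5.3.** *Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent centred vectors in $\mathbb R^m$, with identity covariance and coordinates whose fourth moments are at most $b$. Let $\Psi=\sum_{|A|\le D}\Psi_A$ take values in $\mathbb R^l$, where $\Psi_A$ is a multilinear form in $(Y_i)_{i\in A}$. Suppose that $\mathrm E|\Psi(Y)|^2\le b$, and put $\omega_i=\sum_{A\ni i}\mathrm E|\Psi_A(Y)|^2$. If $\zeta$ and its derivatives up to order three are bounded by $b$, then*
$$|\mathrm E\zeta(\Psi(Y))-\mathrm E\zeta(\Psi(Y'))|\le C(b,D,l,m)\max_i\omega_i^{1/2}.$$

**Proof.** Replace $Y_i$ by $Y_i'$ one index at a time. At step $i$ write $\Psi=U+V$, where $U$ does not involve the $i$th vector and $V$ is linear in it. In the Taylor expansion of $\zeta$ at $U$, the terms of order at most two have the same expectation before and after the replacement.

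Every linear combination of the coordinates of one vector has $L^4$ norm at most $C(b,m)$ times its $L^2$ norm. Hypercontractivity of multilinear polynomials in such ensembles (Mossel *et al.* 2010, Section 3) then gives $\mathrm E|V|^3\le C(\mathrm E|V|^2)^{3/2}=C\omega_i^{3/2}$. Finally, $\sum\omega_i\le Db$. □

**Proof of Theorem 3.1.** We may assume that $\varepsilon\le1/2$.

*Step 1: reduction to finite sample spaces.* If $\varphi$ is not odd, let each $\iota_i$ be the identity. Draw independent copies $X_{i1},\dots,X_{iK}$ of each $X_i$, and call this array $\mathbf X$. Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,K\}\times\{+,-\}$. Let the $i$th observation be $X_{ia}$ if $I_i=(a,+)$, and $\iota_iX_{ia}$ if $I_i=(a,-)$. The resulting sample has the original law.

For any event $E$ determined by this sample,
$$\operatorname{var}(\Pr(E|\mathbf X))\le1/K.\tag{13}$$
To see this, first average $\mathbb I_E$ over the signs and take the Hoeffding decomposition of the result. Averaging over the copies keeps the components orthogonal and divides the variance of a component of order $j$ by $K^j$.

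Divide $[-1,1]^q$ into closed cubes of diameter at most $\varepsilon$. Consider the events $\{F(0)\in A\}$ and $\{\mathcal R(r+\varepsilon)\cap A^\varepsilon\ne\emptyset\}$, where $A$ is a union of these cubes and $r\le1/\varepsilon$ is a multiple of $\varepsilon$. Their number depends only on $q$ and $\varepsilon$. By (13) and Markov's inequality, for some $K=K(q,\varepsilon)$ there is a value of $\mathbf X$ such that:

- the conditional probability of each event is within $\varepsilon$ of its probability;
- the conditional version of $\tau(\varphi)$ is at most $3\tau(\varphi)$;
- in the odd case, $\varphi$ changes sign when all the signs of the $I_i$ are changed.

Suppose the theorem is proved for the variables $I_i$, with a threshold that may depend on $K$. Round a general set $A$ outwards to the grid, and round $r$ upwards. The theorem then follows for the $X_i$, with $2\varepsilon$ in place of $\varepsilon$. We therefore take the observations to be the $I_i$, with $K$ fixed.

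*Step 2: the Gaussian model.* Let $1,\chi_1,\dots,\chi_{2K-1}$ be an orthonormal basis of functions of $I_i$, each even or odd under the change of sign. Put $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise.

The statistic $\varphi_S$ does not depend on $I_i$ when $\sigma_i=-1$. Under $\Pr_0$, an orthonormal basis of the functions of $(\sigma_i,I_i)$ with this property is
$$1,\qquad\sigma_i,\qquad 2^{-1/2}(1+\sigma_i)\chi_a(I_i)\quad(1\le a<2K).$$
Expand $(\varphi_S,n^{-1/2}\sum\sigma_i)$ in the product basis. Label the factors by $\alpha_i=*,0,a$ respectively, call the coefficients $c_\alpha\in\mathbb R^{q+1}$, and let $|\alpha|$ count the $i$ with $\alpha_i\ne*$. Since $\varphi_{S\setminus\{i\}}$ does not depend on $(\sigma_i,I_i)$,
$$\sum_\alpha|c_\alpha|^2\le q+1,\qquad\max_i\sum_{\alpha_i\ne*}|c_\alpha|^2\le\tau(\varphi)+1/n.\tag{14}$$

Define
$$\Pi(v,y)=\sum_\alpha c_\alpha\prod_{\alpha_i=0}v_i\prod_{\alpha_i\ge1}\frac{y_{i\alpha_i}}{\sqrt2}.$$
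Regard (4) as a polynomial on $\mathbb R^n$. Since $\mathrm E_u\sigma_i=u_i$,
$$\bar F(u):=\Big(F(u),\,n^{-1/2}\sum u_i\Big)=\Pi\big(u,\ ((1+u_i)\chi_a(I_i))_{i,a}\big).$$
Let $Z$ be standard Gaussian in $\mathbb R^N$, with $N=n(2K-1)$, and put
$$G(v,h)=\Pi(v,Z+h).$$
Both $\bar F$ and $G$ are random multilinear polynomials.

Let $\pi$ be the nearest-point projection of $\mathbb R^q$ on $[-1,1]^q$. Define $f(y)$ by applying $\pi$ to the first $q$ coordinates of $\Pi(0,y)$. If $\varphi$ is odd, these coordinates involve only monomials with an odd number of odd $\chi_a$. Then $f\circ J=-f$, where $J$ changes the sign of $y_{ia}$ whenever $\chi_a$ is odd.

*Step 3: invariance of the profile.* Let $k\ge0$ on $\mathbb R^{q+1}$ have all derivatives of orders zero to three bounded in norm by $b$. Let $\zeta$ take values in $[0,1]$ and have Lipschitz constant at most $b$. We claim that, for fixed $b,q,K$ and uniformly in everything else,
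$$\mathrm E\zeta(\Lambda(\bar F))-\mathrm E\zeta(\Lambda(G))\to0\quad\text{as }\tau(\varphi)+1/n\to0.\tag{15}$$

Let $\bar F_D$ and $G_D$ retain the terms with $|\alpha|\le D$. To compute the expected squared norm $\|\cdot\|_{1/4}^2$ of either polynomial, evaluate it at a Gaussian vector with variances $1/4$. The non-constant factors at index $i$ are then centred and orthogonal, with variance $1/4$ or $5/8$. Hence
$$\mathrm E\|\bar F-\bar F_D\|_{1/4}^2=\mathrm E\|G-G_D\|_{1/4}^2\le(q+1)(5/8)^D,$$
and $\mathrm E\|\bar F_D\|_{1/4}^2=\mathrm E\|G_D\|_{1/4}^2\le q+1$. By (11) and Lemma 5.2, it suffices to compare $\Lambda_s(\bar F_D)$ with $\Lambda_s(G_D)$ for fixed $D$ and $s$.

Put $M(g)=\exp(-\Lambda_s(g)/s)\in[e^{-b/s},1]$. On this interval, $\zeta(-s\log M)$ can be uniformly approximated by a polynomial in $M$. Its degree and coefficients are bounded in terms of $b$, $s$ and the accuracy. So it suffices to compare the moments
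$$\mathrm EM(\bar F_D)^j=\mathrm E\prod_{l=1}^j\exp\{-k(\bar F_D(\sqrt s\,\xi^l))/s\}\tag{16}$$
with those of $M(G_D)$, where $\xi^1,\dots,\xi^j$ are independent Gaussian vectors.

The right-hand side of (16) is the expectation of a smooth function of polynomials of degree at most $D$. They are multilinear in the independent vectors
$$Y_i=\big(\chi_a(I_i),\ \xi_i^l,\ \xi_i^l\chi_a(I_i)\big)_{a,l}.$$
These vectors are centred, have identity covariance, and have fourth moments bounded in terms of $K$. Replace them by standard Gaussian vectors $Y_i'=(Z_{ia},\xi_i^l,\xi_{ia}^l)_{a,l}$. This turns
$$(1+\sqrt s\,\xi_i^l)\chi_a(I_i)\quad\text{into}\quad Z_{ia}+\sqrt s\,\xi_{ia}^l,$$
and so it turns (16) into exactly $\mathrm EM(G_D)^j$. The factors at index $i$ have variance $s$ or $(1+s)/2$, both at most one. By (14), $\omega_i\le j(\tau(\varphi)+1/n)$, and Lemma 5.3 proves (15).

The same truncation and Lemma 5.3, without the $\xi^l$, give
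$$\mathrm Ek(\bar F(0))-\mathrm Ek(G(0,0))\to0.\tag{17}$$

*Step 4: return to the Kullback ball.* Put $\eta=\varepsilon/4$, $R=1+1/\varepsilon$ and $\eta'=\eta q^{-1/2}e^{-2R^2}$. By mollification, choose smooth functions $k_1$ on $\mathbb R^q$ and $k_2$ on $\mathbb R$, with values in $[0,1]$, such that
$$k_1=0\text{ on }\pi^{-1}(A),\qquad k_1=1\text{ off }\pi^{-1}(A^\eta),$$
$$k_2(0)=0,\qquad k_2(z)=1\text{ for }|z|\ge\eta'.$$
Since $\pi$ is a contraction, their derivatives can be bounded in terms of $q$ and $\varepsilon$ alone. Applying (17) to $k_1$ gives (5).

Now take $k(y,z)=R^2(k_1(y)+k_2(z))$. If $Z\in(f^{-1}(A))^r$, the choice $v=0$ shows that $\Lambda(G)\le r^2/2$. By (15), when $\tau(\varphi)+1/n$ is small,
$$\Pr\big(\Lambda(\bar F)<(r+\eta)^2/2\big)\ge\gamma\big((f^{-1}(A))^r\big)-\varepsilon/2.\tag{18}$$
On this event a minimizer $u$ satisfies
$$|u|<r+\eta,\qquad\pi(F(u))\in A^\eta,\qquad\Big|n^{-1/2}\sum u_i\Big|<\eta'.$$

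Given the data, the coefficients of $F$ are the Walsh coefficients of $\varphi_S$ as a function of $\sigma$. Since $j4^{1-j}\le1$,
$$\|\partial_iF\|_{1/4}^2\le\mathrm E_0|\varphi_{S\cup\{i\}}-\varphi_{S\setminus\{i\}}|^2,\qquad\sum_i\|\partial_iF\|_{1/4}^2\le q.\tag{19}$$
The first-order condition is $u_i=-\nabla k(\bar F(u))'\partial_i\bar F(u)$. With (10), it gives
$$|u|_\infty\le C(q,\varepsilon)\Big(\max_i\|\partial_iF\|_{1/4}+n^{-1/2}\Big).$$
By (19) and Markov's inequality, a small enough $\tau(\varphi)+1/n$ makes this as small as we wish outside an event of probability $\varepsilon/2$. In particular $u\in[-1,1]^n$, so $F(u)=\pi(F(u))$.

Let $\tilde u$ be $u$ minus its average. Then $|\tilde u|\le|u|$, $|\tilde u|_\infty\le2|u|_\infty$ and $|\tilde u-u|<\eta'$. By (10) and (19), $F$ has Lipschitz constant at most $\sqrt q\,e^{2R^2}$ on $\{|u|\le R\}$. Hence $F(\tilde u)\in A^{2\eta}$. By (1), $\tilde u\in U_n(r+\varepsilon)$ once $|u|_\infty$ is small enough. Together with (18), this proves (6). □

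### 5.4. Proof of Theorem 3.3

The density of $\Pr_u$ with respect to $\Pr_0$ is $\prod(1+u_i\sigma_i)$, whose second moment is $\prod(1+u_i^2)$. So, for any function $W$ of the data and $S$,
$$\sup_{u\in U_n(r)}\mathrm E_u|W|\le C_r(\mathrm E_0|W|^2)^{1/2}.\tag{20}$$

(i) Under $H_2$, apply Theorem 3.2(i) to $[-\delta/2,1]$ and to $[-1,\delta/2]$, with $\varepsilon<\delta/2$ arbitrarily small. With lower limiting probability at least $2\Phi(r)-1$, the function $F_{\theta_0}$ takes both a value at least $-\delta$ and a value at most $\delta$ on $U_n(r)$. This set is convex and $F_{\theta_0}$ is continuous, so it takes a value in $[-\delta,\delta]$.

Under $H_2'$, put $\varphi^o(X)=(\varphi(X)-\varphi(\iota X))/2$. This statistic is odd, and $\tau(\varphi^o)\le\tau(\varphi)$ by convexity. Also $\mathrm E\,\mathrm E_0|\varphi_S-\varphi_S^o|^2\to0$. By (20), the two extensions differ by $o_P(1)$ uniformly on $U_n(r)$. Apply Theorem 3.2(iii) to $\varphi^o$.

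(ii) Suppose that $\theta\in\tilde C_n(r)$ and $\theta_j>\theta_{0,j}+Ma_n$. Then $\Pr_u(t_{S,j}\ge\theta_j)\ge(1-\delta)/2$ for some $u\in U_n(r)$. By (20), $\Pr_0(t_{S,j}>\theta_{0,j}+Ma_n)$ exceeds a positive constant depending only on $r$ and $\delta$. By Markov's inequality, this has small probability when $M$ is large. The other side is treated in the same way.

(iii) Under $\Pr_0$, the set $S$ is independent of the data and $|S|/n\to1/2$ in probability. Hence
$$\sqrt n(t_S-\theta_0-P_n\ell)=n^{-1/2}\sum_i\sigma_i\ell(X_i)+o_P(1).$$
By (20), the remainder is negligible under $\Pr_u$, uniformly on $U_n(r)$.

Under $\Pr_u$ the leading term has mean $w(u)=n^{-1/2}\sum u_i\ell(X_i)$. Its $j$th coordinate has variance $n^{-1}\sum(1-u_i^2)\ell_j(X_i)^2$. This tends to $\Sigma_{jj}$ uniformly, because $|u|$ is bounded and $\max_i|\ell(X_i)|=o_P(\sqrt n)$. For $\theta=\theta_0+P_n\ell+x/\sqrt n$, the Berry–Esseen theorem now gives, uniformly in $x$ and $u$,
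$$F_{\theta,j}(u)=2\Phi\big((w_j(u)-x_j)/\Sigma_{jj}^{1/2}\big)-1+o_P(1).$$

It remains to show that $w(U_n(r))$ converges to the ellipsoid. An interior point $x$ is approached by taking $u_i=n^{-1/2}x'\Sigma^{-1}(\ell(X_i)-P_n\ell)$, which lies in $U_n(r)$ with probability tending to one by (1).

Conversely, fix $\eta>0$ and $u\in U_n(r)$. Boundedly many coordinates have $|u_i|>\eta$, and they contribute $o_P(1)$ to $w(u)$. By (1), the others have sum of squares at most $(1+\eta)r^2$. So, uniformly in $u$ and in unit vectors $v$,
$$v'w(u)\le r(1+\eta)^{1/2}(v'\Sigma v)^{1/2}+o_P(1).$$
Letting $\eta\downarrow0$ completes the proof. □
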